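# G method with short moves: Exact sampling from the Mallows model through Cayley metric by reversible steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $\theta>0$ and consider the Mallows model through Cayley metric on $\mathbb S_n$. Păun (2017) showed that this distribution is reached exactly, from every initial state, by $n-1$ reversible Markov steps, each moving by at most two transpositions. We study the least number $T_R$ of such steps when each may move by at most $R$ transpositions. We prove that single transpositions suffice, with $T_1=O_\theta(n)$. This order is optimal, and the constant must depend on $\theta$. For $R\ge2$ we prove
$$(n-1)/R\le T_R\le\lceil(1+O_\theta(1/\log R))(n-1)/R\rceil .$$
Thus, for fixed $\theta$ and large $R$, the lower bound given by the diameter is asymptotically attained, whereas grouping Păun's steps loses a factor of two. For $R=2$ itself we do not lower the number $n-1$.

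## 1 The basic results we need

This section fixes the notation and gives two facts about products of reversible matrices.

Write $\langle m\rangle=\{1,\dots,m\}$. Distributions are row vectors, functions are column vectors, and $e'$ is the column of ones. Let $\Omega$ be the vertex set of a finite connected graph, and let $\mu$ be a positive probability distribution on $\Omega$.

**Definition 1.1.** An *$R$-step* is a stochastic matrix $P$ on $\Omega$ such that $\mu(x)P_{xy}=\mu(y)P_{yx}$ for all $x,y$, and $P_{xy}=0$ when the distance from $x$ to $y$ exceeds $R$. We denote by $T_R(\Omega,\mu)$ the least number of $R$-steps with product $e'\mu$. It is $\infty$ if there is no such product.

Every $R$-step preserves the $\mu$-mean of every function. For $\emptyset\neq U\subseteq\Omega$, let $E_U$ be the matrix that replaces the values of a function on $U$ by their $\mu$-mean over $U$ and leaves the other values unchanged. A step *on $U$* is one that fixes every state outside $U$.

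The first fact is the G method of Păun (2010), in the form we use.

**Theorem 1.2.** *Let $\Delta$ be a partition of $\Omega$. Suppose that a product $Q$ of $t$ $R$-steps satisfies*
$$\sum_{y\in F}Q_{xy}=\mu(F)\qquad\forall x\in\Omega,\ \forall F\in\Delta. \tag{1.1}$$
*Suppose also that each $E_F$, $F\in\Delta$, is a product of at most $t'$ $R$-steps on $F$. Then $T_R(\Omega,\mu)\le t+t'$.*

**Proof.** Steps on disjoint sets combine into one block diagonal $R$-step. So $\prod_FE_F$ is a product of $t'$ $R$-steps. For $y\in F$, the entry $(x,y)$ of $Q\prod_FE_F$ is $\mu(F)\cdot\mu(y)/\mu(F)=\mu(y)$. ∎

The second fact will be applied only to graphs of bounded size.

**Theorem 1.3.** *If the graph has at most two vertices, or is a $4$-cycle, or has minimum degree at least $3$, then $T_1(\Omega,\mu)<\infty$.*

**Proof.** Call a connected set $U$ *good* if $E_U$ is a product of $1$-steps on $U$. Singletons are good. Let $U$ be good, let $x\notin U$ have a neighbor in $U$, and set $U'=U\cup\{x\}$. Let $f$ be the indicator of $x$, and let $\bar f=\mu(x)/\mu(U')$.

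Suppose that some product $H$ of $1$-steps on $U'$ has $(Hf)(x)\le\bar f$. Replace each factor $P$ by $(1-s)I+sP$. By continuity, some $s\in[0,1]$ gives a product $H$ with $(Hf)(x)=\bar f$. The mean of $Hf$ over $U'$ is $\bar f$, so its mean over $U$ is also $\bar f$. Hence $E_UHf$ is constant on $U'$. On $U'$, every function in the image of $E_U$ is a linear combination of $1$ and $f$. Therefore $E_UHE_U=E_{U'}$, and $U'$ is good.

Such an $H$ exists in the following two cases.

*Case 1. The vertex $x$ has a neighbor $y\in U$ with $\mu(y)\ge\mu(x)$.* Move from $x$ to $y$ with probability $1$, and from $y$ to $x$ with probability $\mu(x)/\mu(y)$. Then $(Hf)(x)=0$.

*Case 2. There are distinct $z,z'\in U$ such that $U'\setminus\{z\}$ and $U'\setminus\{z'\}$ are connected.* The function $E_{U'\setminus\{z'\}}f$ has mean $\bar f$ over $U'$ and exceeds $\bar f$ at $z$. Hence
$$(E_{U'\setminus\{z\}}E_{U'\setminus\{z'\}}f)(x)<\bar f .$$
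Each of these two matrices is the limit of the powers of a lazy Metropolis chain on the corresponding connected set. Sufficiently high powers give $H$.

Now start from a vertex $x_0$ of largest weight. Its neighbors can be added by Case 1, which settles graphs with at most two vertices. In a $4$-cycle, the last vertex is added by Case 2. If the minimum degree is at least $3$, first add three neighbors of $x_0$. Every later set $U'$ has a spanning tree containing these three edges. This tree has at least three leaves, so at least two leaves differ from $x$, and Case 2 applies. ∎

## 2 The Markovian methods

We construct two methods. One treats many coordinates of a permutation in a single step, with little more than one transposition per coordinate. The other treats one coordinate in a bounded number of $1$-steps.

For a finite nonempty set $V$, let $\mathbb S_V$ be its group of permutations, and let $\mathbb S_n=\mathbb S_{\langle n\rangle}$. Products are compositions, $(v,v)=\mathrm{Id}$, and $c(\sigma)$ is the number of cycles of $\sigma$, fixed points included. Two permutations are neighbors if they differ by a transposition. The graph distance is the Cayley metric
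$$C(\sigma,\tau)=|V|-c(\sigma^{-1}\tau).$$
It is invariant under left and right multiplication, and the diameter is $|V|-1$. For $v\neq w$, both $(v,w)\circ\sigma$ and $\sigma\circ(v,w)$ have $c(\sigma)+1$ cycles if $v,w$ lie on the same cycle of $\sigma$, and $c(\sigma)-1$ cycles otherwise.

The Mallows model through Cayley metric, with parameters $\theta>0$ and $\sigma_0\in\mathbb S_n$, is
$$\pi(\sigma)=\theta^{C(\sigma,\sigma_0)}/Z,$$
where $Z$ is the normalizing constant. Set
$$T_R(n,\theta)=T_R(\mathbb S_n,\pi),\qquad \alpha=1/\theta,\qquad L=\max(\theta,1/\theta).$$
Let $\mu^V$ be the Ewens distribution on $\mathbb S_V$, which is proportional to $\alpha^{c(\sigma)}$. The isometry $\sigma\mapsto\sigma_0^{-1}\sigma$ carries $\pi$ to $\mu^{\langle n\rangle}$, so we work with $\mu^V$.

Theorem 2.3 of Păun (2017) and its proof give $2$-steps with $P_1P_2\cdots P_{n-1}=e'\pi$. These matrices resample distinct independent coordinates, so they commute, and any $r$ of them multiply to a $2r$-step. Hence
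$$T_R(n,\theta)\le\left\lceil\frac{n-1}{\lfloor R/2\rfloor}\right\rceil\qquad(R\ge2). \tag{2.1}$$
This is the bound we improve. It says nothing about $R=1$.

For $\emptyset\ne B\subseteq V$, let $\sigma_B\in\mathbb S_B$ be the first return map of $\sigma$ to $B$. The *segment* of $b\in B$ is the list $b,\sigma(b),\sigma^2(b),\dots$, stopped just before the first return to $B$. For $I\subsetneq V$ and an injection $\varphi:I\to V$, set
$$F_\varphi=\{\sigma\in\mathbb S_V:\sigma|_I=\varphi\}.$$
We first record two standard consistency properties, together with their metric content.

**Theorem 2.1.** (i) *Let $U=V\setminus I$. The map $\sigma\mapsto\sigma_U$ is an isometry of $F_\varphi$ onto $\mathbb S_U$, and it carries $\mu^V(\cdot\mid F_\varphi)$ to $\mu^U$.*

(ii) *All permutations in a coset $\mathbb S_B\sigma$ have the same segments and the same cycles disjoint from $B$. The map $\tau\mapsto\tau_B$ is an isometry of this coset onto $\mathbb S_B$. It commutes with left multiplication by $\mathbb S_B$ and carries $\mu^V(\cdot\mid\mathbb S_B\sigma)$ to $\mu^B$.*

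**Proof.** (i) The arrows $i\to\varphi(i)$ split $V$ into cycles and paths, some paths being single points. Each path starts in $V\setminus\varphi(I)$ and ends in $U$. Let $\varepsilon_\varphi:V\setminus\varphi(I)\to U$ be the bijection sending each start to its end. For $\sigma\in F_\varphi$, the restriction $\sigma|_U$ is an arbitrary bijection from $U$ to $V\setminus\varphi(I)$, and
$$\sigma_U=\varepsilon_\varphi\circ\sigma|_U. \tag{2.2}$$
So the map is bijective. For $\sigma,\tau\in F_\varphi$, the permutation $\sigma^{-1}\tau$ fixes $I$ pointwise and equals $\sigma_U^{-1}\tau_U$ on $U$, so distances are preserved. Finally, $c(\sigma)-c(\sigma_U)$ is the number of cycles of $\varphi$.

(ii) Left multiplication by $\rho\in\mathbb S_B$ changes only the arrows entering $B$, and $(\rho\sigma)_B=\rho\sigma_B$. The distances $C(\rho\sigma,\rho'\sigma)$ and $C(\rho\sigma_B,\rho'\sigma_B)$ both equal $C(\rho,\rho')$. Also, $c(\tau)-c(\tau_B)$ is the number of cycles disjoint from $B$, which is constant on the coset. ∎

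The first method rests on a coupling whose distance is small for every outcome, not only on average.

**Theorem 2.2.** *Let $|V|=m$ and let $g\ge1$ be an integer. There is a coupling of $\mu^V$ with the uniform distribution on $\mathbb S_V$ in which the Cayley distance never exceeds*
$$D(m)=m/g+gL^{g+1}.$$

**Proof.** Take $V=\langle m\rangle$. Each permutation has a unique expression
$$\sigma=(m,i_m)(m-1,i_{m-1})\cdots(2,i_2),\qquad i_j\in\langle j\rangle. \tag{2.3}$$
Call $j\geq 2$ *marked* if $i_j=j$. Then $c(\sigma)$ is one plus the number of marked indices. Under both distributions the $i_j$ are independent, and $i_j$ is uniform on $\langle j-1\rangle$ given that $j$ is unmarked. The odds of being marked are $\alpha/(j-1)$ under $\mu^V$ and $1/(j-1)$ under the uniform distribution.

So one of the two distributions, say $p$, has odds $o_j\le L/(j-1)$, and the other, $q$, has odds $o_j/L$. We turn a sample of $p$ into a sample of $q$ by *unmarking* some indices, that is, by giving them fresh uniform values in $\langle j-1\rangle$. Each unmarking moves the permutation by one transposition.

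Set $j_0=\lceil gL^{g+1}\rceil$. Treat each index $2\le j\le \min(j_0,m)$ separately, unmarking it with the appropriate probability. This costs at most $j_0-1$ transpositions. Split the remaining indices into groups of size at most $g$. Since $j_0\ge g$, at most $m/g$ groups are needed. It suffices to treat each group $J$, independently, with at most one unmarking. Note that
$$s:=\sum_{j\in J}o_j\le gL/j_0\le L^{-g}.$$

For $H\subseteq J$, let $p(H)$ be the probability that $H$ is the set of marked indices in $J$. Let $p[H]$ be the probability that this set agrees with $H$ on all indices up to $\max H$, where $\max\emptyset=0$. Then $p[\emptyset]=1$ and
$$p[H]=p(H)+\sum_{j\in J,\ j>\max H}p[H\cup\{j\}]. \tag{2.4}$$
Use the same notation for $q$. For $H\ne\emptyset$,
$$\frac{p[H]}{q[H]}=L^{|H|}\prod_{j\in J,\ j\le\max H}\frac{1+o_j/L}{1+o_j}.$$
We have $0\le\log(1+o)-\log(1+o/L)\le o(1-1/L)\le o\log L$ for $o\geq0$, and $s\le1$. So this ratio lies in $[1,L^g]$. A union bound now gives
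$$p[H]-p(H)\le s\,p[H]\le q[H].$$
Thus $\eta(H)=p[H]-q[H]$ satisfies $0\le\eta(H)\le p(H)$, and $\eta(\emptyset)=0$.

When the marked set is $H\neq\emptyset$, unmark $\max H$ with probability $\eta(H)/p(H)$. By (2.4), the new probability of any $H\subseteq J$ is
$$p(H)-\eta(H)+\sum_{j\in J,\ j>\max H}\eta(H\cup\{j\})=q(H).$$
Given the new marked set, the unmarked coordinates are independent and uniform, as required. ∎

**Theorem 2.3.** *Let $I\subsetneq V$ with $|I|=r\ge1$, let $g\geq1$ be an integer, and let $R\ge r+2D(2r)$. Then a single $R$-step satisfies (1.1) for $\mu=\mu^V$ and the partition into the sets $F_\varphi$.*

**Proof.** We first couple $\mu(\cdot\mid F_\varphi)$ and $\mu(\cdot\mid F_\psi)$ within distance $R$.

Correcting the values of $\varphi$ one at a time gives a product $\rho$ of at most $r$ transpositions of points of $\varphi(I)\cup\psi(I)$ such that $\rho\varphi=\psi$. Let $U=V\setminus I$. By (2.2), for $\sigma\in F_\varphi$,
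$$(\rho\sigma)_U=\kappa\sigma_U,\qquad\text{where }\kappa=\varepsilon_\psi\rho\,\varepsilon_\varphi^{-1}.$$
The permutation $\kappa$ fixes every point of $U$ outside $B=U\cap(\varphi(I)\cup\psi(I))$, and $|B|\le2r$.

We claim that there are $X,Y$, both with law $\mu^U$, such that $C(\kappa X,Y)\le2D(2r)$. If $B=\emptyset$, take $X=Y$. Otherwise, choose a coset $\mathbb S_B\tau\subseteq\mathbb S_U$ according to its $\mu^U$-probability, and choose $\Xi$ uniformly in it. Then $\kappa\Xi$ is also uniform in this coset. By Theorems 2.1(ii) and 2.2, we can draw $X$ given $\Xi$, and $Y$ given $\kappa\Xi$, so that both have the conditional law of $\mu^U$ on the coset and
$$C(X,\Xi)\le D(2r),\qquad C(\kappa\Xi,Y)\le D(2r).$$
The claim follows from left invariance.

Lift $X$ to $\sigma\in F_\varphi$ and $Y$ to $\sigma'\in F_\psi$ by Theorem 2.1(i). Then
$$C(\sigma,\sigma')\le C(\sigma,\rho\sigma)+C(\kappa X,Y)\le R.$$

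For each unordered pair of distinct injections, choose such a coupling $\Gamma_{\varphi\psi}$, and let $\Gamma_{\psi\varphi}$ be its transpose. Let $\Gamma_{\varphi\varphi}$ be the diagonal coupling. Define
$$P_{\sigma\sigma'}=\frac{\mu(F_\varphi)\mu(F_\psi)}{\mu(\sigma)}\,\Gamma_{\varphi\psi}(\sigma,\sigma')\qquad(\sigma\in F_\varphi,\ \sigma'\in F_\psi).$$
The expression $\mu(\sigma)P_{\sigma\sigma'}$ is symmetric, and the sum of any row of $P$ over $F_\psi$ is $\mu(F_\psi)$. So $P$ is the required $R$-step. ∎

We turn to single transpositions. Write $\mu=\mu^V$, fix $a\in V$, and set $W=V\setminus\{a\}$. Call $\sigma(a)$ the *head* of $\sigma$. The only neighbor of $\sigma$ with a prescribed new head $w$ is $(\sigma(a),w)\circ\sigma$. This move multiplies the weight by $\alpha$ or by $1/\alpha$, depending on $\sigma$. So, for $\theta\ne1$, uniform forward probabilities force nonuniform reverse probabilities. We shall choose the new head inside a small set in such a way that the reverse probabilities become uniform after a bounded amount of averaging.

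Set
$$k=\max(2,\lceil\alpha\rceil),\qquad\beta=\frac{1-\alpha/k}{k-1}\ge0.$$
Let $A\subseteq W$ with $|A|=k$, and let $B=A\cup\{a\}$. For a permutation $x$ with head $v\in W\setminus A$, define a probability distribution $\gamma_A(x,\cdot)$ on $A$ as follows.

- If the cycle of $x$ through $v$ is disjoint from $A$, then $\gamma_A(x,\cdot)$ is uniform.
- Otherwise, the first point of $A$ in the sequence $x(v),x^2(v),\dots$ has probability $\alpha/k$, and each other point of $A$ has probability $\beta$.

For a permutation $y$ with head $w\in A$, and for $v\in W\setminus A$, set
$$\omega_A(y,v)=\gamma_A(x,w)\frac{\mu(x)}{\mu(y)},\qquad\text{where }x=(v,w)\circ y.$$
An *$A$-cell* is the set of permutations with head in $A$ that lie in one coset $\mathbb S_B\sigma$. By Theorem 2.1(ii), each cell is, as a weighted graph, a copy of
$$\Omega_k=\{\tau\in\mathbb S_B:\tau(a)\ne a\},$$
with weights proportional to $\alpha^{c(\tau)}$. By conjugation symmetry, each of $\tau(a)$ and $\tau^{-1}(a)$ is uniform on $A$ under these weights.

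**Theorem 2.4.** *For every $v\in W\setminus A$, we have $0\le k\,\omega_A(\cdot,v)\le2L$, and the $\mu$-mean of $\omega_A(\cdot,v)$ over every $A$-cell is $1/k$.*

**Proof.** Fix a cell. Its elements $y$ share their segments with respect to $B$, and the segment of $a$ consists of $a$ alone. Write $w=y(a)$, $x=(v,w)\circ y$, and $\tau=y_B$.

*Case 1. The point $v$ lies on a cycle disjoint from $B$.* Starting from $v$, the permutation $x$ runs through this cycle and then goes to $w$. Thus $\gamma_A(x,w)=\alpha/k$. Two cycles have merged, so $\mu(x)/\mu(y)=1/\alpha$. Hence $\omega_A(y,v)=1/k$ throughout the cell.

*Case 2. The point $v$ lies in the segment of some $b\in A$.* Starting from $v$, the permutation $x$ follows $y$ to the end of this segment. It then goes to $\tau(b)$, which differs from $w=\tau(a)$.

*Subcase 2.1: $\tau(b)=a$.* This has probability $1/k$ in the cell. The cycle of $x$ through $v$ is disjoint from $A$, and a cycle has been split. So $\omega_A(y,v)=\alpha/k$.

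*Subcase 2.2: $\tau(b)\ne a$.* The first point of $A$ after $v$ in $x$ is $\tau(b)\neq w$, so $\gamma_A(x,w)=\beta$. The points $v,w$ lie on one cycle of $y$ exactly when $b,a$ lie on one cycle of $\tau$. Therefore
$$\omega_A(y,v)=\beta\,\alpha^{c(\tau\circ(a,b))-c(\tau)}.$$
The map $\tau\mapsto\tau\circ(a,b)$ is an involution of the set $\{\tau\in\mathbb S_B:\tau(a)\ne a,\ \tau(b)\ne a\}$. Hence the sums of $\alpha^{c(\tau\circ(a,b))}$ and of $\alpha^{c(\tau)}$ over this set are equal. The conditional mean of $\omega_A(y,v)$ in this subcase is thus $\beta$.

The mean in Case 2 is therefore
$$\frac1k\cdot\frac\alpha k+\frac{k-1}{k}\,\beta=\frac1k.$$
The upper bound follows from the values found above and $k\beta\le2$. ∎

**Theorem 2.5.** *There are integers $t$ and $m_0$, depending only on $\theta$, with the following property. If $|V|>m_0$, then a product of at most $t$ $1$-steps satisfies (1.1) for the partition of $\mathbb S_V$ according to the head.*

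**Proof.** Set $\Lambda=\lceil2L\rceil$, $q=2\Lambda$, $m_0=q^2k$, and $N=|W|\ge m_0$.

*Averaging the cells.* The graph $\Omega_k$ consists of $k$ copies of $\mathbb S_k$, one for each head, and any two copies are joined by an edge. So it is connected. It is a $4$-cycle for $k=2$ and has minimum degree at least $3$ for $k\ge3$. By Theorem 1.3, it can be averaged exactly by a finite number $d=d(\theta)$ of $1$-steps.

Let $S'\subseteq W$ be a union of disjoint $k$-sets, called *classes*. Let $E$ be the matrix that averages over every $A$-cell, for every class $A$ of $S'$, and fixes all other states. The cells are disjoint, so $E$ is a product of $d$ $1$-steps.

*Exchanging heads.* Let $\emptyset\ne S\subseteq W\setminus S'$ satisfy $\Lambda|S|\le|S'|$, and let $\lambda\in[0,1]$. For $x$ with head $v\in S$, for $w$ in a class $A$ of $S'$, and for $y=(v,w)\circ x$, set
$$M_{xy}=\frac{\lambda k}{|S'|}\gamma_A(x,w),\qquad M_{yx}=\frac{\lambda k}{|S'|}\omega_A(y,v).$$
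All other off-diagonal entries are zero. The off-diagonal sum is $\lambda$ in row $x$, and at most $2L\lambda|S|/|S'|\le1$ in row $y$. Complete the diagonal to make $M$ stochastic. By the definition of $\omega_A$, the matrix $M$ is a $1$-step.

Identify a function $f$ on $V$ with the function $\sigma\mapsto f(\sigma(a))$, and write $\bar f_X$ for the arithmetic mean of $f$ on $X\subseteq W$. The matrix $E$ replaces $f$ by $\bar f_A$ on each class $A$. For $y$ with head in $A$,
$$(MEf)(y)=\bar f_A+\frac{\lambda k}{|S'|}\sum_{v\in S}\omega_A(y,v)\bigl(f(v)-\bar f_A\bigr).$$
By Theorem 2.4, a further application of $E$ replaces $\omega_A(y,v)$ by $1/k$. So $f'=EMEf$ is again a function of the head. It is given by
$$f'(v)=(1-\lambda)f(v)+\lambda\bar f_{S'}\qquad(v\in S),$$
$$f'(w)=\Bigl(1-\frac{\lambda|S|}{|S'|}\Bigr)\bar f_A+\frac{\lambda|S|}{|S'|}\bar f_S\qquad(w\in A,\ A\text{ a class of }S'),$$
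and $f'=f$ elsewhere. We call this *operation $(S,S',\lambda)$*. It costs $2d+1$ steps and preserves the sum of $f$ over $S\cup S'$.

*Making $f$ constant on $W$.* Partition $W$ into $W_0,W_1,\dots,W_q$, with $|W_i|=k\lfloor N/(qk)\rfloor$ for $i\ge1$. Then $|W_0|<qk\le|W_1|$. Split each of $W_1,\dots,W_q$ into classes, and set $W^*=W\setminus W_0$. Apply the following operations. They do not depend on $f$, and each satisfies $\Lambda|S|\le|S'|$.

1. For $i=1,\dots,q$, apply $(W_i,\,W^*\setminus W_i,\,1)$. This makes $f$ constant on $W_i$ and preserves constancy on each other $W_j$. Afterwards, $f$ is constant on each of $W_1,\dots,W_q$.

2. For $i=1,\dots,\Lambda$, apply $\bigl(W_i,\,W_{i+1}\cup\dots\cup W_q,\,\frac{q-i}{q-i+1}\bigr)$. The value on $W_i$ becomes the mean over $W_i\cup\dots\cup W_q$, which by induction is $\bar f_{W^*}$. Afterwards, $f$ is constant on $W_1\cup\dots\cup W_\Lambda$, and still constant on each later $W_j$.

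3. For $i=\Lambda+1,\dots,q$, apply $\bigl(W_i,\,W_1\cup\dots\cup W_{i-1},\,\frac{i-1}{i}\bigr)$. This equalizes the two values involved. Afterwards, $f$ is constant on $W^*$.

4. If $W_0\ne\emptyset$, apply $(W_0,W^*,1)$ and then $(W_0,W^*,|W^*|/N)$. The first operation leaves $f$ constant on each of the two sets, and the second equalizes the two values.

*The head $a$.* One more $1$-step is needed. From $\sigma$ with head $w\in W$, move to $(a,w)\circ\sigma$ with probability $\alpha/(\alpha+N)$. From $\sigma$ with head $a$, move to each $(a,w)\circ\sigma$, $w\in W$, with probability $1/(\alpha+N)$. Otherwise, stay. This step is reversible, because the first move adds one cycle. From every state, the new head equals $a$ with probability $\alpha/(\alpha+N)$. So the step maps any function of the head that is constant on $W$ to a constant.

Let $Q$ be the product of all these matrices, the one applied first to $f$ being on the right. It has at most
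$$t=(4\Lambda+2)(2d+1)+1 \tag{2.5}$$
factors. It maps every function of the head to a constant, which must be the $\mu$-mean of that function. Taking indicators gives (1.1). ∎

We can now state the main result.

**Theorem 2.6.** *For every $\theta>0$ there are constants $K_\theta$ and $K'_\theta$ such that the following hold for all $n\ge2$ and all $\sigma_0\in\mathbb S_n$.*

(i) $n-1\le T_1(n,\theta)\le K_\theta\,n$.

(ii) *If $r,g\ge1$ are integers and $R\ge(1+4/g)r+2gL^{g+1}$, then $T_R(n,\theta)\le\lceil(n-1)/r\rceil$. Moreover, for every integer $R\ge2$,*
$$\left\lceil\frac{n-1}{R}\right\rceil\le T_R(n,\theta)\le\left\lceil\Bigl(1+\frac{K'_\theta}{\log R}\Bigr)\frac{n-1}{R}\right\rceil .$$

(iii) *If $\theta\ge1$ and $n\ge3$, then*
$$T_1(n,\theta)\ge\frac{\theta n}{8(1+\log n)}.$$
*In particular, the constant in (i) cannot be independent of $\theta$.*

**Proof.** All entries of $e'\pi$ are positive and the diameter is $n-1$. This gives the lower bounds in (i) and (ii).

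(i) Theorems 1.2, 2.1(i) and 2.5 give
$$T_1(n,\theta)\le t+T_1(n-1,\theta)\qquad(n>m_0).$$
By Theorem 1.3, $T_1(m,\theta)$ is finite for each $m\le m_0$. Thus
$$T_1(n,\theta)\le tn+\max_{m\le m_0}T_1(m,\theta).$$

(ii) The hypothesis on $R$ says that $R\ge r+2D(2r)$. Apply Theorems 1.2, 2.1(i) and 2.3 with $|I|=\min(r,n-1)$. We obtain
$$T_R(n,\theta)\le1+T_R(n-|I|,\theta).$$
Since $T_R(1,\theta)=0$, the first assertion follows by induction.

For $R$ sufficiently large in terms of $\theta$, take
$$g=\left\lfloor\frac{\log R}{2\log(2L)}\right\rfloor,\qquad r=\left\lfloor\frac{R-2L\sqrt R}{1+4/g}\right\rfloor .$$
Then $gL^{g+1}\le L(2L)^g\le L\sqrt R$, so the hypothesis holds, and $R/r=1+O_\theta(1/\log R)$. The finitely many remaining values $R\ge2$ are covered by (2.1), after enlarging $K'_\theta$.

(iii) Take $\sigma_0=\mathrm{Id}$, and suppose that $T$ $1$-steps have product $e'\pi$. Run them from $X_0\sim\pi$. Then every $X_j$ has law $\pi$, and $X_T$ is independent of $X_0$.

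By (2.3) and conjugation symmetry, $\pi\{\sigma(i)=w\}$ equals $\alpha/(\alpha+n-1)$ if $w=i$ and $1/(\alpha+n-1)$ otherwise. Both values are at most $1/2$. So $X_0$ and $X_T$ differ at $n/2$ or more points on average. A transposition changes two values, so the expected number of moves is at least $n/4$.

On the other hand, (2.3) shows that the $\pi$-probability of not being an $n$-cycle is at most
$$\sum_{j=2}^n\frac{\alpha}{j-1}\le\alpha(1+\log n).$$
No two $n$-cycles are neighbors, so each step moves with probability at most $2\alpha(1+\log n)$. Therefore $2\alpha(1+\log n)T\ge n/4$. ∎

Some comments follow.

First, we compare with Păun (2017), the closest earlier work. For fixed $\theta$, part (ii) gives
$$\lim_{R\to\infty}\ \limsup_{n\to\infty}\frac{R\,T_R(n,\theta)}{n}=1,$$
while (2.1) gives only the upper bound $2$. So steps of bounded length can reach $\pi$ exactly with at most $(1+\epsilon)n$ transpositions on every trajectory, for any $\epsilon>0$ and all large $n$. No method can guarantee fewer than $n-1$. Part (i) extends exact stationarity in linear time to the shortest possible moves. As in Păun's theorem, the chain whose transition matrix is the product of our steps is stationary at time $1$ from every initial distribution.

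We do not determine the best constant for fixed $R$ and $\theta\neq1$, and we do not improve $n-1$ for $R=2$. For $\theta=1$, the swapping method (see Devroye (1986)) gives $T_1=n-1$.

Second, the gain in part (ii) requires $R$ to be large in terms of $\theta$. Near $\theta=1$ there is a gain already at $R=3$. Fix $r$, and let $X$ have law $\mu^B$. If $\theta$ is close enough to $1$, depending on $r$, then for all $|B|\le2r$ and $\kappa\in\mathbb S_B$ the total variation distance between the law of $\kappa X$ and $\mu^B$ is smaller than every atom of $\mu^B$. Route the surplus to the deficit along a spanning tree of $\mathbb S_B$. The flow out of each vertex is at most this distance, hence at most the mass at that vertex. So the flow defines a coupling within distance $1$. Using it on each coset in the proof of Theorem 2.3 gives
$$T_{r+1}(n,\theta)\le\lceil(n-1)/r\rceil$$
for these $\theta$ and all $n$.

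Third, for $\theta<1$ the number $d$ in (2.5) can be taken to be $2k$, where now $k=\lceil\alpha\rceil$ and $k-1<\alpha$.

To see this, write $(h,u)=(\tau(a),\tau^{-1}(a))$ for $\tau\in\Omega_k$. For $s_1,s_2\geq0$ with $s_1+s_2\le1$, define a $1$-step $H(s_1,s_2)$ as follows. If $h\ne u$, move to $(h,u)\circ\tau$ with probability $s_1$ and to $\tau\circ(h,u)$ with probability $s_2$. The new pairs are $(u,u)$ and $(h,h)$, respectively. Each reverse move has probability $s_1/\alpha$ or $s_2/\alpha$, respectively.

Let $f$ have sum zero on $A$, and set $s=\alpha/k$. Then $H(s,0)$ maps $f(h)$ to the function equal to $0$ when $h=u$, and to $(1-s)f(h)+sf(u)$ when $h\neq u$. If $s_1+s_2=1$, then $H(s_1,s_2)$ maps this function to $0$ when $h\ne u$, and to
$$\frac{f(h)}{\alpha}\bigl[s_1(\alpha-1)-s_2(\alpha-k+1)\bigr]$$
when $h=u$. The bracket vanishes for $s_2=(\alpha-1)/(2\alpha-k)$. So two steps give (1.1) for the head.

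It remains to average a copy of $\mathbb S_k$. Each coordinate $i_j$ in (2.3) is a star whose center has weight $\alpha$ and whose $j-1<\alpha$ leaves have weight $1$. The reversible step that sends every leaf to the center makes a function constant on the leaves. The reversible step that does so with probability $\alpha/(\alpha+j-1)$ then makes it constant on the star. In total, $2+2(k-1)=2k$ steps suffice. Since $\Lambda\le2k$, formula (2.5) gives
$$T_1(n,\theta)\le41\lceil1/\theta\rceil^2\,n+O_\theta(1)\qquad(0<\theta<1).$$

Fourth, reversibility and the arbitrary initial state are the substance of the problem. Drawing one sample from $\pi$ through the independent coordinates (2.3) is classical; see Fligner and Verducci (1986) and Crane (2016). If the steps need not preserve the target distribution, Olesker-Taylor and Zanetti (2021, Theorem D) reach it exactly on any connected graph in twice the diameter. The random transposition Metropolis chain is a $1$-step, but it converges only approximately, on the time scale $n\log n$ when started at the identity; see Diaconis and Hanlon (1992) and Jiang (2015).

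Fifth, several ingredients come from earlier work. The recursion over nested partitions is Păun's. The passage from couplings of conditional laws to a reversible matrix, at the end of Theorem 2.3, follows Hermon and Salez (2023). Theorem 1.3 is a weighted, reversible analogue of existence results for finite-time consensus; see Hendrickx, Shi and Johansson (2015), and see Păun (2025) for the link with the G method. We have not found Theorems 2.2, 2.4 or 2.6 in the literature.

We close by checking Theorem 2.4 on one cell.

**Example 2.7.** Let $\theta\ge1/2$, so that $k=2$ and $\beta=1-\alpha/2$. Take $V=\langle4\rangle$, $a=1$, $A=\{2,3\}$ and $v=4$. In cycle notation, the cell in which $4$ follows $2$ is as follows.

| $y$ | relative weight | $x=(4,y(1))\circ y$ | $\omega_A(y,4)$ |
|---|---|---|---|
| $(1\,2\,4\,3)$ | $1$ | $(1\,4\,3)(2)$ | $\alpha\beta$ |
| $(1\,3\,2\,4)$ | $1$ | $(1\,4)(2\,3)$ | $\alpha/2$ |
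| $(1\,2\,4)(3)$ | $\alpha$ | $(1\,4)(2)(3)$ | $\alpha/2$ |
| $(1\,3)(2\,4)$ | $\alpha$ | $(1\,4\,2\,3)$ | $\beta/\alpha$ |

For $\theta\ne1$ the last column is not constant, but its weighted mean is
$$\frac{\alpha\beta+\alpha/2+\alpha^2/2+\beta}{2+2\alpha}=\frac{\beta+\alpha/2}{2}=\frac12=\frac1k .$$
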